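# The cost of minimizing a sample-split CVaR estimate under potentially heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holland and Haress (2020) estimate the conditional value-at-risk (CVaR) by computing a quantile on one half of the data and a robust tail mean on the other. They prove root-$n$ accuracy at a fixed parameter, and leave open the statistical behaviour of the parameter that minimizes this estimate. We settle this for generalized linear losses in dimension $d$ whose covariates have $p\ge2$ moments. Root-$n$ learning is possible in every dimension, yet the worst-case excess CVaR of the minimizer passes through four regimes as $d$ grows and ends at $n^{-p/(3p+2)}$. The lower bound covers every monotone or scale-equivariant robust mean, and soft truncation attains it up to constants. We also show that the minimax rate for estimating the quantile uniformly over the parameter is $\min\{d^{(p+2)/(4p+4)}n^{-1/2},\,n^{-p/(3p+2)}\}$. Hence no replacement of either sub-routine makes the estimate uniformly root-$n$ accurate, although one additive correction does.

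## 1 Introduction

A learner concerned with rare, large losses needs a criterion other than the mean. Consider a loss $L(w;Z)\ge0$, with parameter $w\in\mathcal W\subset\mathbb R^d$ and data $Z\sim P$. A common choice is the CVaR
$$
C_\alpha(w)=\frac1\alpha\,\mathbf E\big[L(w;Z)\,\mathbf 1\{L(w;Z)\ge V_\alpha(w)\}\big],
$$
where the value-at-risk (VaR) $V_\alpha(w)$ is the $(1-\alpha)$-quantile of the loss. Holland and Haress (2020, Algorithm 1) turn this formula into an estimator. Given independent samples $Z_1,\dots,Z_n$ and $Z_1',\dots,Z_n'$, they let $\widehat V_\alpha(w)$ be the $\lfloor(1-\alpha)n\rfloor$-th smallest of the $L(w;Z_i')$, and set
$$
\widehat C_\alpha(w)=\frac1\alpha\,\mathtt{RobMean}\Big[\big(L(w;Z_i)\,\mathbf 1\{L(w;Z_i)\ge\widehat V_\alpha(w)\}\big)_{i\le n}\Big].\tag{1}
$$
Here $\mathtt{RobMean}$ is a mean estimator suited to heavy tails. At each fixed $w$, the error has order $\sqrt{\log(1/\delta)/n}$ with probability $1-\delta$.

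Their section 2.3 raises the question of the statistical properties of a minimizer of $\widehat C_\alpha$. They set it aside for computational reasons, and use (1) only to choose among a few candidates produced by stochastic gradient descent. For linear prediction one might expect computation to be the only obstacle, since the ordinary empirical CVaR converges uniformly at a dimension-free root-$n$ rate. We show that there is also a statistical obstacle, and we determine its size.

**Our contributions.** For covariates with $p\in[2,\infty]$ moments, define
$$
r=\min\Big\{\frac{d^{\frac{p+2}{4p+4}}}{\sqrt n},\ n^{-\frac{p}{3p+2}}\Big\},\qquad
r^\star=\min\Big\{r,\ \Big(\frac{d\Lambda}{n}\Big)^{2/3}\Big\},\qquad
\Lambda=\log\Big(\mathrm e+n\,d^{-\frac{5p+2}{2p+2}}\Big).
$$
Under the quantile condition of Holland and Haress, and at fixed confidence, we prove the following.

- The minimax rate for estimating $V_\alpha$ uniformly in $w$ is $r$. This is also the uniform error of (1), and no choice of its two sub-routines improves it (Theorems 5 and 7).
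- The worst-case excess CVaR of a minimizer of (1) has order $n^{-1/2}+r^\star$, including the logarithmic factor (Theorem 8).
- An observable correction to (1) restores uniform root-$n$ accuracy for all $d$ and all $p\ge2$ (Theorem 5).

For bounded covariates ($p=\infty$), where all the assumptions of Holland and Haress hold, the rates are as follows.

| Dimension | Uniform error | Excess CVaR of the minimizer |
|---|---|---|
| $d\le n^{1/4}/\log n$ | $d^{1/4}n^{-1/2}$ | $n^{-1/2}$ |
| $n^{1/4}/\log n\le d\le n^{2/5}$ | $d^{1/4}n^{-1/2}$ | $\big(\frac dn\log(\mathrm e+n/d^{5/2})\big)^{2/3}$ |
| $n^{2/5}\le d\le n^{2/3}$ | $d^{1/4}n^{-1/2}$ | $d^{1/4}n^{-1/2}$ |
| $d\ge n^{2/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |

**Review of related work.** Pointwise CVaR estimation under finite variance was sharpened by Bartl and Eckstein (2024). Learning bounds for the empirical CVaR are given by Lee et al. (2020). Mulumudi et al. (2026) treat heavy tails and contamination, and isolate a threshold-driven term through a uniform Bahadur–Kiefer expansion. The empirical CVaR is continuous in the losses, whereas (1) jumps when a loss crosses the threshold.

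Our problem is therefore closer to uniform convergence of distribution functions (Koltchinskii and Panchenko, 2002; Leqi et al., 2022; Bartl and Mendelson, 2023). We compare rates in section 2.2.1. The nearest precedent we know for our lower bounds is Dirksen et al. (2022), who found a cube-root law for Gaussian hyperplane tessellations by moving many points across nearby boundaries. Our upper bounds combine Gaussian PAC-Bayesian smoothing (Langford and Shawe-Taylor, 2002; Catoni and Giulini, 2017) with chaining, as in Audibert and Bousquet (2007).

## 2 Theoretical analysis

Section 2.1 gives the assumptions. Section 2.2 treats uniform estimation and introduces the hard instances. Section 2.3 analyses the minimizer. Proofs of the supporting lemmas are in the appendix unless given on the spot.

### 2.1 Preliminaries

Fix $\alpha\in(0,1/2)$ and $\delta\in(0,1)$, and write
$$
\ell=1+\log(1/\delta),\qquad \varepsilon=\sqrt{\ell/n},\qquad a=\frac p{p+1}\in[2/3,1].
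$$
Then $r=\min\{\sqrt{d^{1-a/2}/n},\,n^{-a/(a+2)}\}$ and $\Lambda=\log(\mathrm e+n/d^{1+3a/2})$. In particular $r^2\le n^{-1/2}\le\varepsilon$. The empirical measures of the two samples are $P_n$ and $P_n'$, and $Pf$ denotes an integral.

- **A1$(\gamma,\lambda)$.** For every $w\in\mathcal W$, the distribution function $F_w$ of $L(w;Z)$ is continuous, and $\gamma|u|\le|F_w(V_\alpha(w)+u)-F_w(V_\alpha(w))|\le\lambda|u|$ for $|u|\le1$.
- **A2$(\sigma,p)$.** The set $\mathcal W$ is a compact convex subset of the Euclidean unit ball. The loss is $L(w;z)=\phi(\langle w,x(z)\rangle;z)$, with $\phi(\cdot;z)$ convex and 1-Lipschitz on $\mathbb R$. For $w\in\mathcal W$, it is non-negative with second moment at most $\sigma^2$. The variable $\|x(Z)\|$ has $L_p$ norm at most one.

A1 is the condition used by Holland and Haress. Some structure beyond convexity is needed for the question to be meaningful in high dimension, since otherwise even empirical risk minimization fails (Feldman, 2016).

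We call $\mathtt{RobMean}$ *accurate* if, for every law on $[0,\infty)$ with second moment at most $\sigma^2$, its error on $n$ independent draws is at most $c_0\sigma\varepsilon$ with probability at least $1-\delta$. This follows from the requirement made by Holland and Haress.

We call it *admissible* if, in addition, $\mathtt{RobMean}[\beta u]\ge\mathtt{RobMean}[u]$ for all $u\in[0,\infty)^n$ and $\beta\ge1$. This holds for every monotone rule and every non-negative scale-equivariant rule. Median-of-means, Catoni's estimator and trimmed means are all covered.

Our upper bounds use *soft truncation*,
$$
\mathtt{RobMean}[u]=\frac1n\sum_{i=1}^n\Psi(u_i),\qquad \Psi(u)=\frac\sigma\varepsilon\,\psi\Big(\frac{\varepsilon u}\sigma\Big),
$$
where $\psi$ is non-decreasing and 1-Lipschitz, with $u-u^2\le\psi(u)\le\min\{u,1\}$ for $u\ge0$. This is the form of the fourth sub-routine listed by Holland and Haress. It is monotone, and it is accurate by Bernstein's inequality.

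The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $(\alpha,\gamma,\lambda,\sigma,c_0)$. The letter $A$ denotes a sufficiently large such constant. None of them depends on $n$, $d$, $p$ or $\delta$.

For $\theta=(w,t)$, put
$$
G_\theta=L(w;\cdot)-t,\qquad I_\theta=\mathbf 1\{G_\theta\ge0\},\qquad F_\alpha(\theta)=t+\alpha^{-1}P(G_\theta)_+ .
$$
By Rockafellar and Uryasev (2000), $F_\alpha(w,\cdot)$ is minimized at $V_\alpha(w)$, with value $C_\alpha(w)$. Its derivative is $(F_w(t)-1+\alpha)/\alpha$, so A1 gives
$$
0\le F_\alpha(w,t)-C_\alpha(w)\le\frac{\lambda}{2\alpha}(t-V_\alpha(w))^2\quad\text{when }|t-V_\alpha(w)|\le1.\tag{2}
$$
From the definition of the order statistic,
$$
P_n'I_{w,t}\le\alpha\ \Rightarrow\ \widehat V_\alpha(w)<t,\qquad
P_n'I_{w,t}\ge\alpha+1/n\ \Rightarrow\ \widehat V_\alpha(w)\ge t.\tag{3}
$$
Markov's inequality gives $V_\alpha(w)\le\overline V:=\sigma/\sqrt\alpha$. Finally, let $w^*$ minimize $C_\alpha$, with value $C_\alpha^*$, and write $\theta^*=(w^*,V_\alpha(w^*))$.

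### 2.2 Uniform estimation of the CVaR criterion

We assume A1 and A2 throughout, and start by separating the discontinuous part of (1). Define $\widetilde C_\alpha$ by
$$
\widehat C_\alpha(w)=\widetilde C_\alpha(w)+\frac{\widehat V_\alpha(w)}{\alpha}\Big(P_nI_{w,\widehat V_\alpha(w)}-\alpha\Big).\tag{4}
$$
Both terms on the right are observable. Standard tools control the first.

**Lemma 1 (The continuous part).** *With soft truncation, with probability at least $1-\delta$, we have $|\widetilde C_\alpha(w)-F_\alpha(w,\widehat V_\alpha(w))|\lesssim\varepsilon$ for all $w$ with $\widehat V_\alpha(w)\le\overline V+1$.*

The second term requires a uniform law for indicators. Call $\theta\in\mathcal W\times[-1,\overline V+1]$ *regular* if
$$
P\{|G_\theta|\le u\}\le(72\lambda+3)\,u\quad\text{for all }u>0.
$$
By A1, $\theta^*$ is regular. Although A1 controls increments only from the quantile itself, regular thresholds exist at every small distance from it.

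**Lemma 2 (Regular thresholds).** *For $w\in\mathcal W$ and $0<h\le1/4$, there are regular pairs $(w,t_-)$ and $(w,t_+)$ with $V_\alpha(w)-t_-\in[h,2h]$ and $t_+-V_\alpha(w)\in[h,2h]$.*

The next lemma is the main ingredient of the upper bounds. Its second inequality will be used in section 2.3.

**Lemma 3 (Uniform law for exceedances).** *Let $\nu^2=\varepsilon+(d\Lambda/n)^{2/3}$. With probability at least $1-\delta$, every regular $\theta$ satisfies*
$$
|(P_n-P)I_\theta|\lesssim r+\varepsilon
\qquad\text{and}\qquad
|(P_n-P)I_\theta|\lesssim\sqrt{\nu^3\max\{\nu,\,P|I_\theta-I_{\theta^*}|\}}.
$$

Let the *good event* be the event on which Lemma 1 holds and Lemma 3 holds for both samples. It has probability at least $1-3\delta$. We pass from indicators to the estimators as follows.

**Lemma 4 (Transfer).** *Use soft truncation and work on the good event. Fix $w$ and $\omega>0$ with $h:=(\omega+1/n)/\gamma\le1/4$. Suppose that $|(P_n-P)I_{w,t}|$ and $|(P_n'-P)I_{w,t}|$ are at most $\omega$ for all regular $(w,t)$ with $|t-V_\alpha(w)|\le2h$. Then*
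$$
|\widehat V_\alpha(w)-V_\alpha(w)|\le2h,\qquad
|\widetilde C_\alpha(w)-C_\alpha(w)|\lesssim\varepsilon+\omega^2,\qquad
|\widehat C_\alpha(w)-C_\alpha(w)|\lesssim\varepsilon+\omega.
$$

*Proof of Lemma 4.* Take $t_\pm$ from Lemma 2. By A1, $PI_{w,t_+}\le\alpha-\gamma h$ and $PI_{w,t_-}\ge\alpha+\gamma h$. Thus (3) gives $t_-\le\widehat V_\alpha(w)<t_+$, which is the first claim. Lemma 1 and (2) give the second.

By monotonicity, $P_nI_{w,\widehat V_\alpha(w)}$ lies between $P_nI_{w,t_+}$ and $P_nI_{w,t_-}$. Both are within $2\lambda h+\omega$ of $\alpha$, so (4) gives the third claim. ∎

**Theorem 5.** *Assume A1, A2 and $n\ge A\ell$, and use soft truncation. With probability at least $1-3\delta$,*
$$
\sup_{w\in\mathcal W}|\widehat V_\alpha-V_\alpha|+\sup_{w\in\mathcal W}|\widehat C_\alpha-C_\alpha|\lesssim r+\varepsilon,
\qquad
\sup_{w\in\mathcal W}|\widetilde C_\alpha-C_\alpha|\lesssim\varepsilon.
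$$

*Proof of Theorem 5.* Let $\omega_0\asymp r+\varepsilon$ be the first bound in Lemma 3. Since $r\le n^{-1/4}$, the condition on $n$ ensures $h_0:=(\omega_0+1/n)/\gamma\le1/4$. Apply Lemma 4 at every $w$, and use $\omega_0^2\lesssim\varepsilon$. ∎

**A family of hard problems.** To show that $r$ is unavoidable, we place many rare types of observation, called *probes*, just below the quantile. The parameter can lift one probe from each of $k$ blocks above it.

Set $T=2/\alpha>4$ and $H=10/\alpha$. Choose integers $k\ge1$ and $M\ge2$, and reals $m>0$ and $\kappa$, such that
$$
2k+1\le d,\qquad M^4m\le\frac{k^{-a/2}}{4H},\qquad 0\le\kappa\le m.\tag{5}
$$
Padding with zero coordinates if necessary, take the convex set
$$
\mathcal W=\Big\{\Big(\frac s2,\frac{y_1}{2\sqrt k},\dots,\frac{y_k}{2\sqrt k}\Big):\ 0\le s\le1,\ y_j\in\mathbb R^2,\ \|y_j\|\le s\Big\}.
$$
Write $\beta=1+\kappa s$, and let $e_1,\dots,e_M$ be equally spaced unit vectors in the plane. There are two kinds of observation.

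- *Bulk*, with probability $1-Mm$. The loss is $\beta B$, where $B$ is uniform on $[2+TMm,\ T+2]$.
- *Probe* $(j,i)$, with probability $\pi_{ji}\le2m/k$, where $\sum_i\pi_{ji}=Mm/k$ for each $j\le k$. With $U$ uniform on $[0,1]$, the loss is
$$
T+Hm(1+U)-HM^3m\,(1-\langle y_j,e_i\rangle).
$$

All losses are affine in $w$. The bulk contributes density $\alpha/(2\beta)\in[\alpha/4,\alpha/2]$, and
$$
P\{\text{bulk},\ L(w;Z)\ge t\}=\alpha-\frac{\alpha}{2\beta}(t-\beta T)\qquad\text{for }|t-\beta T|\le3/2.\tag{6}
$$
A *corner* is a point with $s=1$ and $y_j=e_{i(j)}$ for every $j$. We say that it *selects* the probes $(j,i(j))$.

**Lemma 6 (Properties of the family).** *Under (5), the following hold.*

1. *The problem satisfies A1$(\alpha/4,\alpha)$ and A2$(6/\alpha,p)$, and its losses lie in $[0,6/\alpha]$.*
2. *If $s\le1/2$, every probe has loss at most $T-2Hm$.*
3. *At a corner, the selected probes have losses in $[T+Hm,T+2Hm]$, and the other probes have losses below $T$. If the selected probes have total probability $m'$, then $V_\alpha(w)=\beta T+2\beta m'/\alpha$.*

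Both lower bounds use the following number of blocks, for a small constant $c_1$:
$$
k=\big\lfloor\min\{(d-1)/2,\ c_1n^{2/(a+2)}\}\big\rfloor.\tag{7}
$$
For $d\ge3$ and $n\ge A$, we have $k\ge1$ and $\sqrt{k^{1-a/2}/n}\asymp r$.

**Theorem 7.** *Let $d\ge3$ and $n\ge A$. There is a finite set of problems with a common bounded affine loss, all satisfying A1$(\alpha/4,\alpha)$ and A2$(6/\alpha,p)$, with the following property. For any estimator $\check V$ of the function $V_\alpha$ based on $Z_1',\dots,Z_n'$, one of these problems has*
$$
\sup_w|\check V(w)-V_\alpha(w)|\gtrsim r
$$
*with probability at least $1/7$. If $r\ge A\varepsilon$, and (1) is computed with threshold $\check V$ and any accurate $\mathtt{RobMean}$, then on the same problem $\sup_w|\widehat C_\alpha(w)-C_\alpha(w)|\gtrsim r$ with probability at least $(1-\delta)/7$.*

*Proof of Theorem 7.* Take $k$ from (7), $M=2$, $\kappa=0$ and $m=k^{-a/2}/(64H)$. For small $c_1$ we have $nm\ge k$. Put $\tau=\frac14\sqrt{k/(nm)}$, and for $\vartheta\in\{\pm1\}^k$ set
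$$
\pi_{j1}=\frac mk(1+\tau\vartheta_j),\qquad \pi_{j2}=\frac mk(1-\tau\vartheta_j).
$$
Flipping one sign gives a Kullback–Leibler divergence per observation of
$$
\frac{2m\tau}k\log\frac{1+\tau}{1-\tau}\le\frac{8m\tau^2}k=\frac1{2n}.
$$
By Pinsker's inequality, the two sample laws are within $1/2$ in total variation. By Assouad's argument, any estimator of $\vartheta$ then has expected Hamming error at least $k/4$ for some $\vartheta$. For this $\vartheta$, the error is at least $k/8$ with probability at least $1/7$.

By Lemma 6(3), the largest difference over corners between the VaR functions of $\vartheta$ and $\vartheta'$ equals $4m\tau/(\alpha k)$ times their Hamming distance. Estimate $\vartheta$ by the sign vector whose VaR function is closest to $\check V$ on the corners. The triangle inequality shows that, with probability at least $1/7$, some corner $w$ has
$$
|\check V(w)-V_\alpha(w)|\ge\frac{m\tau}{4\alpha}\asymp\sqrt{\frac{mk}n}\asymp r.
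$$

Now condition on $\check V$ and fix such a corner. By A1, losses of size at least $T-1$ and probability $\gtrsim r$ lie between the two thresholds. Hence
$$
\big|\alpha^{-1}P[L(w;\cdot)I_{w,\check V(w)}]-C_\alpha(w)\big|\gtrsim r.
$$
The first sample is independent of this corner and threshold. Accuracy of $\mathtt{RobMean}$ at this single point proves the second claim. ∎

#### 2.2.1 Comparison of estimation error bounds

Two classical arguments apply to exceedance probabilities. For affine losses, VC theory gives $\sqrt{d/n}$. Replacing the indicator by a ramp of width $h$ and using contraction gives $h+1/(h\sqrt n)$, which is $n^{-1/4}$ at the best width. This is the type of rate obtained for margin distributions by Koltchinskii and Panchenko (2002).

Theorem 7 shows that $n^{-1/4}$ is minimax optimal in high dimension when $p=2$, even under A1. Theorem 5 improves it for every $p>2$. It also lowers the exponent of $d$ from $1/2$ to a value between $1/4$ and $1/3$.

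For light-tailed classes, Bartl and Mendelson (2023) use the fact that the variance of a difference of indicators is roughly linear in the distance between parameters. With $p$ moments, the distance enters with exponent $p/(p+1)$ instead, which is the source of our exponents. The bound $r$ has no logarithmic loss and is optimal over all estimators. The lower bound of Dirksen et al. (2022) concerns the empirical counts themselves.

The correction in (4) is the familiar orthogonal score for expected shortfall; see He et al. (2022). Such scores need a nuisance rate of $n^{-1/4}$ (Chernozhukov et al., 2018). Our results identify this as the worst-case uniform rate for covariates with finite variance.

### 2.3 Learning by minimizing the estimate

Call $\widehat w$ a *near-minimizer* if $\widehat C_\alpha(\widehat w)\le\inf_w\widehat C_\alpha(w)+\varepsilon$. This includes exact minimizers when they exist.

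**Why uniform error is not the whole answer.** The estimate (1) can be lowered by *raising* losses in the second sample, because a higher threshold discards more of the first sample. Lifting mass $m$ across the quantile in $k$ blocks lowers the estimate by about $\sqrt{mk/n}$. It also raises the true CVaR by about $m^2$. In moderate dimension this cost restrains the minimizer, which explains the difference between $r^\star$ and $r$.

**Theorem 8.**

*(a) Assume A1, A2 and $n\ge A\ell$, and use soft truncation. With probability at least $1-3\delta$, every near-minimizer satisfies*
$$
C_\alpha(\widehat w)-C_\alpha^*\lesssim r^\star+\varepsilon.
$$

*(b) Suppose $r^\star\ge A\varepsilon$. There is a problem with bounded affine losses, satisfying A1$(\alpha/4,\alpha)$ and A2$(6/\alpha,p)$, on which the following holds for every admissible $\mathtt{RobMean}$. With probability at least $1-3\delta$, every near-minimizer satisfies*
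$$
C_\alpha(\widehat w)-C_\alpha^*\gtrsim r^\star.
$$

**Remark 9 (Relation to other learners).** When $p=\infty$, the problem in (b) meets the assumptions of Holland and Haress (2020, Theorem 4). Their validation procedure reaches excess CVaR $\eta$ with order $\eta^{-2}$ observations, while minimizing (1) requires order $\eta^{-3}$ in high dimension. The design they chose for computational reasons is therefore also statistically better. By Theorem 5, minimizing $\widetilde C_\alpha$ achieves $\eta^{-2}$ for every $p\ge2$.

No learner improves on $n^{-1/2}$. Take $B$ uniform on $[2,T+2]$, an independent sign $S$ with mean $\pm1/(4\sqrt n)$, and the loss $B+\frac12wS\,\mathbf 1\{B\ge T+3/2\}$ for $|w|\le1$. Then A1 and A2 hold, and $C_\alpha(w)=T+1+w\,\mathbf ES/8$. By Pinsker's inequality, any learner has excess at least $1/(32\sqrt n)$ with probability at least $1/4$ under one of the two laws. Thus the order $n^{-1/2}+r^\star$ is sharp in every dimension at any fixed small $\delta$. ∎

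The proof uses two further facts. The first says that changing the tail event has a cost. The second measures the gain from choosing the most frequent probe.

**Lemma 10 (Cost of changing the tail event).** *Every regular $\theta$ satisfies $P|I_\theta-I_{\theta^*}|\lesssim\sqrt{F_\alpha(\theta)-C_\alpha^*}$.*

**Lemma 11 (Largest cell).** *Let $N_1,\dots,N_M$ count $M\ge2$ disjoint events, each of probability $\mu/n\le1/4$, in $n$ independent trials. If $\mu\ge40\log M$, then $\mathbf E\max_iN_i\ge\mu+2c_2\sqrt{\mu\log M}$, where $c_2\in(0,1]$ is an absolute constant.*

*Proof of Theorem 8(a).* Work on the good event, and write $\mathcal E(w)=C_\alpha(w)-C_\alpha^*$. Theorem 5 gives $\mathcal E(\widehat w)\lesssim r+\varepsilon$. It remains to prove $\mathcal E(\widehat w)\lesssim\nu^2$.

Take $\omega_0$ and $h_0$ from the proof of Theorem 5, so that $h_0^2\lesssim\varepsilon\le\nu^2$. For regular $(w,t)$ with $|t-V_\alpha(w)|\le2h_0$, Lemma 10 and (2) give
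$$
P|I_{w,t}-I_{\theta^*}|\lesssim\sqrt{\mathcal E(w)+\nu^2}.
$$
By the second bound in Lemma 3, both empirical deviations at these pairs are at most some $\omega_1(w)\asymp\nu^{3/2}(\mathcal E(w)+\nu^2)^{1/4}$. Lemma 4, with $\omega=\min\{\omega_0,\omega_1(w)\}$, now gives
$$
|\widehat C_\alpha(w)-C_\alpha(w)|\lesssim\nu^{3/2}(\mathcal E(w)+\nu^2)^{1/4}\qquad\text{for all }w.
$$
Apply this at $\widehat w$ and at $w^*$. Near-minimality yields
$$
\mathcal E(\widehat w)+\nu^2\lesssim\nu^{3/2}(\mathcal E(\widehat w)+\nu^2)^{1/4},
$$
and hence $\mathcal E(\widehat w)\lesssim\nu^2$. ∎

*Proof of Theorem 8(b).* We use the hard family with $\pi_{ji}=m/k$. Since $r^\star\le\min\{1,d^{1/3}n^{-1/2}\}$, the hypothesis forces both $d$ and $n$ to be large.

*Step 1: parameters.* Take $k$ from (7), and set
$$
Q=\frac n{k^{1+3a/2}},\qquad M=\max\{2,\lfloor Q^{1/24}\rfloor\},\qquad
m=c_3\min\Big\{\frac{k^{-a/2}}{M^4},\Big(\frac{k\log M}n\Big)^{1/3}\Big\},
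$$
$$
\mu=\frac{nm}k,\qquad g=c_2\sqrt{\frac{mk\log M}n},\qquad\kappa=\frac g8.
$$
Here $c_3\le1/(4H)$ is chosen with $8Hc_3^{3/2}\le c_2$, which ensures $8Hm^2\le g$. Using $k^{-a/2}=Q^{1/3}(k/n)^{1/3}$, we distinguish two cases.

- If $Q<2^{24}$, then $M=2$ and $m\asymp k^{-a/2}$. Hence $g\asymp r$ and $\mu\asymp n/k^{1+a/2}\ge1/c_1$.
- If $Q\ge2^{24}$, the second term in the definition of $m$ is the smaller, and $g\asymp(k\log(\mathrm e+Q)/n)^{2/3}$. This has order $(d\Lambda/n)^{2/3}$ when $k\asymp d$, and is $\gtrsim n^{-a/(a+2)}$ when $k\asymp n^{2/(a+2)}$. Also $\mu/\log M=c_3(n/(k\log M))^{2/3}$, where $k\log M\le c_1n^{3/4}\log n\le2c_1n$.

The constants in these bounds on $\mu$ do not depend on $c_1$. Choosing $c_1$ small therefore gives $\mu\ge40\log M$, which implies $g\le m$. Thus (5) holds, and
$$
8Hm^2\le g\le m,\qquad g\gtrsim r^\star.\tag{8}
$$
By taking $A$ large, we may assume that $g$ exceeds any fixed multiple of $\varepsilon$.

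*Step 2: the population.* The event $\{\text{bulk},B\ge T\}$ has probability $\alpha$, and the mean loss on it is $\beta(T+1)$. The CVaR is at least the mean loss on any event of probability $\alpha$. So $C_\alpha(w)\ge(1+\kappa s)(T+1)$, with equality at $w=0$. Hence $C_\alpha^*=T+1$, and
$$
s>1/2\quad\Rightarrow\quad C_\alpha(w)-C_\alpha^*\ge g/4.\tag{9}
$$

*Step 3: the threshold sample.* Let $N_{ji}$ count probe $(j,i)$ among the $Z'_1,\dots,Z'_n$. Lemma 11 gives $\mathbf E\,n^{-1}\sum_j\max_iN_{ji}\ge m+2g$. Changing one observation changes this statistic by at most $1/n$. By McDiarmid's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-3\mathrm e^{-2\ell}\ge1-\delta$,
$$
\frac1n\sum_j\max_iN_{ji}\ge m+g,\qquad
\sup_t\big|(P_n'-P)\{\text{bulk},B\ge t\}\big|\le\varepsilon.\tag{10}
$$
Condition on a threshold sample satisfying (10).

*Step 4: the estimate is large whenever $s\le1/2$.* By (3), (6) and (10),
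$$
|\widehat V_\alpha(0)-T|\le4\varepsilon/\alpha<2Hm.
$$
By Lemma 6(2), all probes remain below $\widehat V_\alpha(0)$ throughout the region $s\le1/2$. The bulk losses are all multiplied by $\beta$. Therefore $\widehat V_\alpha(w)=\beta\widehat V_\alpha(0)$ in this region, and the vector passed to $\mathtt{RobMean}$ at $w$ is exactly $\beta$ times the vector passed at $0$.

The entries of the latter vector have conditional mean $\alpha(T+1)+O(\varepsilon)$. Admissibility thus gives, with conditional probability at least $1-\delta$,
$$
\inf_{s\le1/2}\widehat C_\alpha(w)\ge\widehat C_\alpha(0)\ge T+1-O(\varepsilon).\tag{11}
$$

*Step 5: the estimate is small at one corner.* Let $w^\circ$ select a most frequent probe in each block. It depends only on the threshold sample. By Lemma 6(3), $V_\alpha(w^\circ)\le T+6m/\alpha$. Consequently $t:=V_\alpha(w^\circ)+g/\alpha$ lies below the losses of all selected probes. By (6) and (10),
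$$
P_n'I_{w^\circ,t}\ge(\alpha-m-g/2-\varepsilon)+(m+g)\ge\alpha+1/n.
$$
So $\widehat V_\alpha(w^\circ)\ge t$. The threshold thus discards at least $g/4$ of the true tail mass, on which the loss is at least $T$. This lowers the scaled tail mean by at least $Tg/(4\alpha)\ge Tg/2$.

On the other hand, (8) gives
$$
C_\alpha(w^\circ)\le F_\alpha(w^\circ,(1+\kappa)T)\le(1+\kappa)(T+1)+\frac{2Hm^2}\alpha\le T+1+\frac{Tg}4+\frac{Tg}8.
$$
Accuracy of $\mathtt{RobMean}$ at $w^\circ$ now gives, with conditional probability at least $1-\delta$,
$$
\widehat C_\alpha(w^\circ)\le T+1-Tg/8+O(\varepsilon).\tag{12}
$$
When $g/\varepsilon$ is large, (11) and (12) exclude every point with $s\le1/2$ from the near-minimizers. The result follows from (8) and (9). ∎

## 3 Future directions

Our rates are sharp in $n$, $d$ and $p$, but we have not optimized their dependence on $\alpha$ or on the constants in A1. The lower bound for minimizers covers all admissible sub-routines, while the matching upper bound is proved for soft truncation. Whether median-of-means has the same additive dependence on the confidence level is left open.

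It would also be useful to understand procedures between validation and full minimization. One could ask how many adaptive evaluations of (1) a learner can make before it starts to exploit the threshold.

## A Technical appendix

*Proof of Lemma 1.* For $t\ge0$, monotonicity of $\Psi$ and $\Psi(0)=0$ give
$$
\Psi(L\,\mathbf 1\{L\ge t\})=(\Psi(L)-\Psi(t))_++\Psi(t)\,\mathbf 1\{L\ge t\}.
$$
Consider the functions $f=(\Psi(L(w;\cdot))-u)_+$, for $w\in\mathcal W$ and $u\in[0,\overline V+1]$. They take values in $[0,\sigma/\varepsilon]$ and have second moment at most $\sigma^2$.

Apply symmetrization, then contraction to remove the positive part, and contraction again to remove $\Psi\circ\phi$. Since $\mathbf E\|x(Z)\|^2\le1$, this gives $\mathbf E\sup_f|(P_n-P)f|\lesssim n^{-1/2}$. Talagrand's inequality (Boucheron et al., 2013, Chapter 12) gives, with probability at least $1-\delta$,
$$
\sup_f|(P_n-P)f|\lesssim\mathbf E\sup_f|(P_n-P)f|+\sigma\sqrt{\frac\ell n}+\frac\sigma\varepsilon\cdot\frac\ell n\lesssim\varepsilon.
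$$
Also $0\le u-\Psi(u)\le\varepsilon u^2/\sigma$ for $u\ge0$. At $t=\widehat V_\alpha(w)$ we therefore have
$$
\alpha\widehat C_\alpha(w)=P(L(w;\cdot)-t)_++t\,P_nI_{w,t}+O(\varepsilon).
$$
Substituting in (4) proves the claim. ∎

*Proof of Lemma 2.* Write $V=V_\alpha(w)$, and let $\mu$ be the law of the loss restricted to $[V-3h,V+3h]$. Its mass is at most $6\lambda h$. The Hardy–Littlewood maximal inequality says that the set
$$
\Big\{t:\ \sup_{u>0}\frac{\mu[t-u,t+u]}{2u}>y\Big\}
$$
has length at most $3\mu(\mathbb R)/y$. For $y=36\lambda$, this is at most $h/2$.

Each of $[V-2h,V-h]$ and $[V+h,V+2h]$ thus contains a point $t$ with $P\{|G_{w,t}|\le u\}\le72\lambda u$ for all $u\le h$. For $h<u\le1/3$, A1 bounds this probability by $6\lambda u$. For $u>1/3$, it is at most $3u$. ∎

*Proof of Lemma 3.*

*Step 1: Gaussian smoothing.* For $j\ge0$, put
$$
v_j=2^{-j},\qquad \eta_j=v_j^{1/a},\qquad K_j=d\log\Big(1+\frac1{d\eta_j^2}\Big).
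$$
Then $K_j\ge\log(1+4^j)\ge(j+1)\log2$ and $K_{j+1}\le8K_j$.

Let $\rho_{\theta,j}$ be the isotropic Gaussian on $\mathbb R^{d+1}$ with mean $\theta$ and coordinate variance $\eta_j^2$. Regular pairs have norm at most $D=\overline V+2$. Let $\pi_j$ be the centred isotropic Gaussian with coordinate variance $\eta_j^2+D^2/(d+1)$. Then
$$
\mathrm{KL}(\rho_{\theta,j}\|\pi_j)\le\frac{d+1}2\log\Big(1+\frac{D^2}{(d+1)\eta_j^2}\Big)\lesssim K_j.\tag{13}
$$

By A2, $G_\theta$ is defined for all $\theta\in\mathbb R^{d+1}$. Measure closeness to the threshold by
$$
b_{\theta,j}(z)=\exp\Big(-\frac{|G_\theta(z)|}{\eta_j(1+\|x(z)\|)}\Big).
$$
Fix $z$ and draw $\theta'\sim\rho_{\theta,j}$. The Lipschitz property of $\phi$ gives $|G_{\theta'}-G_\theta|\le\eta_j(1+\|x\|)\zeta$, where $\zeta$ is a convex combination of the absolute values of two standard normals. In particular $\mathbf E\,\mathrm e^\zeta<3$.

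A change of indicator requires $|G_{\theta'}-G_\theta|\ge|G_\theta|$. Markov's and Jensen's inequalities therefore give, pointwise in $z$,
$$
\int|I_{\theta'}-I_\theta|\,d\rho_{\theta,j}\le3b_{\theta,j},\qquad
\frac13b_{\theta,j}\le\int b_{\theta',j}\,d\rho_{\theta,j}\le3b_{\theta,j}.\tag{14}
$$
For regular $\theta$ and $0<y\le1$,
$$
P\{|G_\theta|\le y(1+\|x\|)\}\le P\{\|x\|>y^{a-1}\}+P\{|G_\theta|\le2y^a\}\lesssim y^a.
$$
The final bound is trivial for $y>1$. Integrating it gives
$$
Pb_{\theta,j}\lesssim\eta_j^a=v_j.\tag{15}
$$

*Step 2: concentration at each scale.* Consider a family of functions $f$ with $|f|\le1$, a prior $\pi$ on its index set, and a fixed $\tau\in(0,1]$. We have $P\mathrm e^{\pm\tau f}\le\exp(\pm\tau Pf+\tau^2P|f|)$. Markov's inequality and the variational formula for relative entropy then show that, with probability at least $1-\delta'$, all posteriors $\rho$ satisfy
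$$
\Big|\int(P_n-P)f\,d\rho\Big|\le\tau\int P|f|\,d\rho+\frac{\mathrm{KL}(\rho\|\pi)+\log(2/\delta')}{\tau n}.\tag{16}
$$
At scale $j$, take $\delta'=2^{-j}\delta/16$ and $\tau=\min\{1,\sqrt{(K_j+\ell)/(nv_j)}\}$. Apply (16) to three families:

- $I_{\theta'}-I_{\theta^*}$, with prior $\pi_j$ and posterior $\rho_{\theta,j}$;
- $I_{\theta'}-I_{\theta''}$, with prior $\pi_j\otimes\pi_{j+1}$ and posterior $\rho_{\theta,j}\otimes\rho_{\theta,j+1}$;
- $b_{\theta',j}$, with prior $\pi_j$ and posterior $\rho_{\theta,j}$.

Let $\theta$ be regular. By (14) and (15), $\int P|f|\,d\rho\lesssim v_j$ for the last two families. The same holds for the first family if $P|I_\theta-I_{\theta^*}|\le v_j$. In these cases, (13) bounds the right side of (16) by a constant times
$$
\Delta_j=\sqrt{\frac{v_j(K_j+\ell)}n}+\frac{K_j+\ell}n.
$$
We also require $|(P_n-P)I_{\theta^*}|\le\varepsilon$, which fails with probability at most $\delta/2$ by Hoeffding's inequality. All these events hold together with probability at least $1-\delta$.

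*Step 3: chaining.* Suppose $\varepsilon\le h\le v\le1$ and $P|I_\theta-I_{\theta^*}|\le v$. Let $i\le J$ be the largest indices with $v_i\ge v$ and $v_J\ge h$. Writing $\bar I_j=\int I_{\theta'}\,d\rho_{\theta,j}$, we have
$$
I_\theta=I_{\theta^*}+(\bar I_i-I_{\theta^*})+\sum_{j=i}^{J-1}(\bar I_{j+1}-\bar I_j)+(I_\theta-\bar I_J).
$$
By (14), the last term is bounded in absolute value by $9\int b_{\theta',J}\,d\rho_{\theta,J}$. Its absolute mean under both $P$ and $P_n$ is thus $\lesssim v_J+\Delta_J$. Step 2 controls the other terms.

Put $S=\sum_{j=i}^J\sqrt{v_jK_j/n}$. Since $v_j\ge h$ in this range,
$$
\sum_{j=i}^J\frac{K_j}n\le\frac{S^2}h,\qquad
\sum_{j=i}^J\frac\ell n\le\frac{\varepsilon^2}h\sum_jv_j\le2\varepsilon.
$$
It follows that
$$
|(P_n-P)I_\theta|\lesssim h+S+S^2/h.\tag{17}
$$

*Step 4: evaluating the sum.* With $q=d^{-a/2}$, we have both $v_jK_j\le v_j^{1-2/a}$ and $v_jK_j\le3dv_j\log(1+q/v_j)$. Summing over dyadic scales gives, for $u>0$,
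$$
\sum_{v_j\ge u}\sqrt{v_jK_j}\lesssim u^{1/2-1/a},\qquad
\sum_{v_j\le u}\sqrt{v_jK_j}\lesssim\sqrt{du\log(\mathrm e+q/u)}.\tag{18}
$$

For the first claim, take $v=1$ and $h=r+\varepsilon$; the claim is trivial if $h>1$. If $r=n^{-a/(a+2)}$, the first bound in (18) with $u=h$ gives $S\lesssim h$. Otherwise, splitting the sum at $u=q$ gives $S\lesssim\sqrt{dq/n}=r$. Now apply (17).

For the second claim we may assume $\nu\le1$. Take $v=\max\{\nu,P|I_\theta-I_{\theta^*}|\}$ and $h=\sqrt{\nu^3v}$, so that $\varepsilon\le h\le v$. Since $v\ge(d/n)^{1/3}$, we have $(q/v)^3\le n/d^{1+3a/2}$, and so $\log(\mathrm e+q/v)\le2\Lambda$. The second bound in (18), with $u=2v$, gives $S\lesssim\sqrt{vd\Lambda/n}\le h$. Apply (17) again. ∎

*Proof of Lemma 6.* By (5), $HM^3m\le1/4$. All losses therefore lie in $[0,2(T+2)]\subset[0,6/\alpha]$, and their distributions are continuous.

A bulk covariate has norm $2\kappa B\le1/2$. A probe covariate has norm $2\sqrt kHM^3m$. The probes thus contribute at most
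$$
(Mm)^{1/p}\cdot2\sqrt kHM^3m\le2H\sqrt k\,(M^4m)^{1/a}\le1/2
$$
to the $L_p$ norm. This proves A2.

For any $\|y\|\le1$, all but at most one of the $e_i$ satisfy $\langle y,e_i\rangle\le\cos(\pi/M)\le1-4/M^2$. Call the corresponding probes *deep*. Their losses are at most
$$
T+2Hm-4HMm\le T-3HMm.
$$
The remaining probes have total mass at most $2m$. Each is uniform on an interval of length $Hm$, so together they contribute density at most $2/H$. From (6),
$$
T\le\beta T\le V_\alpha(w)\le\beta T+8m/\alpha\le T+Hm.
$$

In particular, (6) applies throughout $[V_\alpha(w)-1,V_\alpha(w)+1]$, which gives the lower bound $\alpha/4$ in A1. The deep probes have mass at most $Mm$ and lie at distance at least $3HMm$ from the quantile. They contribute at most $|u|/(3H)$ to an increment of length $|u|$ from it. The upper constant in A1 is thus at most $\alpha/2+2/H+1/(3H)\le\alpha$.

If $s\le1/2$, every probe has loss at most $T+2Hm-HM^3m/2\le T-2Hm$. At a corner, the selected probes have loss $T+Hm(1+U)$, and all the others are deep. Setting (6) equal to $\alpha-m'$ gives the formula for the quantile. ∎

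*Proof of Lemma 10.* Let $\bar\theta$ be the midpoint of $\theta$ and $\theta^*$. Convexity gives $2G_{\bar\theta}\le G_\theta+G_{\theta^*}$. Since $F_\alpha(\bar\theta)\ge C_\alpha^*=F_\alpha(\theta^*)$,
$$
\begin{aligned}
\alpha\,(F_\alpha(\theta)-C_\alpha^*)
&\ge\alpha\,\big(F_\alpha(\theta)+F_\alpha(\theta^*)-2F_\alpha(\bar\theta)\big)\\
&\ge P\big[(G_\theta)_++(G_{\theta^*})_+-(G_\theta+G_{\theta^*})_+\big]\\
&=P\big[\min\{|G_\theta|,|G_{\theta^*}|\}\,|I_\theta-I_{\theta^*}|\big].
\end{aligned}
$$
Both pairs are regular, so $P|I_\theta-I_{\theta^*}|\lesssim u+(F_\alpha(\theta)-C_\alpha^*)/u$ for every $u>0$. Optimize over $u$. ∎

*Proof of Lemma 11.* This is a standard occupancy estimate. Put $D=\sqrt{\mu\log M}\ge4$ and $x=\lceil\mu+D/2\rceil\le n$. Slud's inequality (Slud, 1977) states that, for success probability $\mu/n\le1/4$ and an integer $x\in[\mu,n]$,
$$
\mathbf P\{N_i\ge x\}\ge1-\Phi\Big(\frac{x-\mu}{\sqrt{\mu(1-\mu/n)}}\Big),
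$$
where $\Phi$ is the standard normal distribution function. Here the right side is at least $1-\Phi(\sqrt{\log M})\ge c/M$, for an absolute $c>0$. Also $\mathbf P\{N_1\le\lceil\mu\rceil\}\ge1/2$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Hence
$$
\mathbf P\Big\{N_1\le\lceil\mu\rceil,\ \max_{i\ge2}N_i\ge x\Big\}\ge\frac12\big(1-(1-c/M)^{M-1}\big)\ge\frac12(1-\mathrm e^{-c/2}).
$$
On this event, $\max_iN_i-N_1\ge D/4$. This difference is always non-negative, and its mean is $\mathbf E\max_iN_i-\mu$. ∎
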